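# Is One Gradient Step per Discount Factor Enough to Stabilize a Linear System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discount methods stabilize an unknown linear system by alternating policy gradient (PG) steps with updates of the discount factor. Their guarantees require an inner loop, whereas Zhao, Fu and You (2021) advocate a single gradient step per discount factor. We ask whether one step is enough. Under their discount rule it is not: we construct a controllable four-state system on which the method reaches infinite cost for *every* constant step size. We then give a rule under which one step suffices for every stabilizable system. For $n$ states and a small step size $\eta$, it needs $\mathcal O(\eta^{-n/(2n+1)})$ gradient steps in total, and this exponent is attained for every $n$. Methods that keep the cost below a fixed ceiling need $\Omega(1/\eta)$ steps.

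## 1. Introduction

PG solves the Linear Quadratic Regulator (LQR) problem from any stabilizing policy (Fazel et al., 2018). Discount methods supply such a policy. They start from a discount factor under which the zero policy has finite cost, and raise it as the policy improves.

Zhao et al. (2021) raise the discount factor by an explicit formula and state that one policy update per discount factor is sufficient. Their experiments take one gradient step of constant size. Their theorem, however, assumes that every policy update brings the cost below a fixed ceiling $\bar J$. This leaves open whether the one-step method works, and how its running time depends on the step size.

### 1.1 Related work

**Discount methods.** Lamperski (2020) combines discounting with policy iteration, and Perdomo et al. (2021) give finite-time guarantees for PG. Explicit discount rules are due to Zhao et al. (2021, 2024). Extensions treat continuous time (Ozaslan et al., 2022), the unstable subspace (Toso et al., 2025), output feedback (Zhang et al., 2026) and domain randomization (Nguyen-Le and Matni, 2026). To our knowledge, all these PG guarantees use an inner loop on a sublevel set that does not depend on the step size.

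**Smoothed stability measures.** Vanbiervliet et al. (2009) and Diehl et al. (2009) smooth the spectral abscissa and the spectral radius through level sets of a damped $H_2$ cost. Our potential function is a variant of their idea. We prescribe a derivative in the discount factor, rather than the cost itself, and prove a global rate.

**Norm inequalities.** Lemma 1 uses the Hankel matrix argument of Boyd and Doyle (1987) and a matrix version of an $L^4$ inequality of Gérard and Grellier (2010). We reprove both.

### 1.2 Contribution

First, we show that no constant step size makes the one-step method of Zhao et al. (2021) correct, even with exact costs and gradients (Theorem 5). Second, we give a one-step method that needs no initial discount factor and stops after $\mathcal O(\eta^{-n/(2n+1)})$ steps (Theorem 3). This improves the dependence on the step size from $1/\eta$ to less than its square root. Third, we show that the exponent is exact for this method (Theorem 6). The rate comes from a sharp estimate of how strongly the stability boundary repels PG: on bounded sets of policies, the gradient norm grows at least like the cost to the power $1+1/n$ (Lemma 2).

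**Notations.** The spectral radius, smallest eigenvalue and spectral norm are $\rho(\cdot)$, $\underline\sigma(\cdot)$ and $\|\cdot\|$. The Frobenius norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. We write $a\asymp b$ if $a=\mathcal O(b)$ and $b=\mathcal O(a)$. The symbol $\int$ denotes the average over the unit circle.

## 2. Problem Formulation

Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$, $u_t=-Kx_t\in\mathbb R^m$ and $\mathbb E[x_0x_0^\top]=I$.

**Assumption 1.** $(A,B)$ is stabilizable and $B\ne0$.

Fix $Q,R\succ0$, and let $q=\underline\sigma(Q)$ and $W=Q+K^\top RK$. The stage costs $c_t(K)=\mathbb E[x_t^\top Wx_t]$ do not depend on the discount factor. For $\gamma>0$ define
$$
J_\gamma(K)=\sum_{t\ge0}\gamma^tc_t,\qquad G_\gamma(K)=\sum_{t\ge0}t\gamma^tc_t,\qquad V=J+2G,\qquad H=\gamma JV=\gamma\,\partial_\gamma(\gamma J^2).
$$
These are finite exactly on $\mathcal S_\gamma=\{K:\sqrt\gamma\rho(A-BK)<1\}$. We omit arguments when they are clear, write $\nabla J$ for the gradient in $K$, and put $J^*=\min_KJ_1(K)$. The goal is to find $K\in\mathcal S_1$.

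The one-step method of Zhao et al. starts from $K^0=0$ and $\gamma^0<\rho(A)^{-2}$. With exact costs and gradients, it iterates
$$
\gamma^{i+1}=\frac{\gamma^i}{1-\xi\,\underline\sigma(Q+K^{i\top}RK^i)/J_{\gamma^i}(K^i)},\qquad K^{i+1}=K^i-\eta\nabla J_{\gamma^{i+1}}(K^i),\tag{1}
$$
and returns $K^i$ once $\gamma^{i+1}\ge1$. Their algorithm has $\xi=1/2$. For $\xi\le1$ and $n\ge2$, their Lyapunov argument shows that the discount update keeps the cost finite. We say that (1) *fails* if it produces $K^{i+1}\notin\mathcal S_{\gamma^{i+1}}$ before returning.

## 3. Policy gradient and the discount derivative

This section shows that the derivative of the cost in $\gamma$ bounds the curvature in $K$ from above and the gradient in $K$ from below.

For $K\in\mathcal S_\gamma$, let $F=\sqrt\gamma(A-BK)$. Let $P=W+F^\top PF$ and $\Sigma=I+F\Sigma F^\top$, and put $N=PF\Sigma$. Then $J=\operatorname{Tr}P=\operatorname{Tr}(W\Sigma)$. The Lyapunov equations and the gradient formula of Fazel et al. (2018) give
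$$
G=\langle N,F\rangle,\qquad \nabla J=2RK\Sigma-2\sqrt\gamma B^\top N,\qquad F^\top N-NF^\top=P-W\Sigma.\tag{2}
$$
Moreover, $J+G=\operatorname{Tr}(P\Sigma)\le J^2/q$, so
$$
H\le2J^3/q\qquad\text{for }\gamma\le1.\tag{3}
$$

**Lemma 1.** *Let $K\in\mathcal S_\gamma$ and $\ell=(\|R\|J+\|B\|^2H)/q$. Then $|\nabla J|^2\le8J\ell$. If $|D|^2\le J/(16n\ell)$, then $K+D\in\mathcal S_\gamma$ and*
$$
\big|J_\gamma(K+D)-J-\langle\nabla J,D\rangle\big|\le16\ell|D|^2.\tag{4}
$$
*In particular, if $|\hat g-\nabla J|\le\frac12|\nabla J|$ and $144\sqrt n\,\eta\ell\le1$, then $J_\gamma(K-\eta\hat g)\le J-\frac\eta4|\nabla J|^2$.*

*Proof.* Let $C=[Q^{1/2};R^{1/2}K]$ be the stacked matrix. Put $\mathcal R(z)=(I-zF)^{-1}$ and $f(z)=|C\mathcal R(z)|$. Then $\int f^2=J$ and $|\mathcal R|\le f/\sqrt q$.

The Fourier coefficients of $f^2$ are $a_{\pm k}=\sum_t\langle CF^t,CF^{t+k}\rangle$, and Cauchy–Schwarz gives $a_k^2\le J\sum_{t\ge k}\gamma^tc_t$. By Parseval's identity,
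$$
\gamma\int f^4\le\gamma J(J+2G)=H.\tag{5}
$$

The block Hankel matrix $[F^{i+j}]_{i,j\ge0}$ has rank $n$ and squared Frobenius norm at most $(J+G)/q$. The norms of the blocks on any one block diagonal sum to at most its nuclear norm. Two adjacent diagonals contain every power of $F$, so
$$
\sup_{|z|\le1}\|\mathcal R(z)\|\le\sum_t\|F^t\|\le2\sqrt{n(J+G)/q}.
$$
Hence $E=z\sqrt\gamma BD\mathcal R$ satisfies $\|E\|^2\le4n\ell|D|^2/J\le1/4$ on the closed unit disc. The resolvent for $K+D$ is $\mathcal R(I+E)^{-1}$, which has no pole there. Thus $K+D\in\mathcal S_\gamma$.

Replacing $K$ by $K+D$ turns $C\mathcal R$ into $C\mathcal R+Y(I+E)^{-1}$, where
$$
Y=[0;R^{1/2}D]\mathcal R-C\mathcal RE
$$
is linear in $D$. Put $w=(\|R\|^{1/2}+\sqrt\gamma\|B\|f)f/\sqrt q$. Then $|Y|\le w|D|$ and $f\|E\|\le w|D|$, and (5) gives $\int w^2\le2\ell$. Since $(I+E)^{-1}=I-E(I+E)^{-1}$,
$$
\Big|\,|C\mathcal R+Y(I+E)^{-1}|^2-f^2-2\operatorname{Re}\langle C\mathcal R,Y\rangle\Big|\le4f|Y|\|E\|+4|Y|^2\le8w^2|D|^2.
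$$
Integrating proves (4). It also gives $|\nabla J|\le2\int fw\le\sqrt{8J\ell}$.

Finally, $D=-\eta\hat g$ satisfies $|D|^2\le18\eta^2J\ell\le J/(16n\ell)$. By (4), the cost falls by at least $(\eta/2-36\ell\eta^2)|\nabla J|^2\ge\frac\eta4|\nabla J|^2$. ∎

**Lemma 2.** *There is $C_0$, depending only on $(A,B)$, with the following property. For every $\bar K$ there are $c,J_0>0$ such that, whenever $0<\gamma\le1$, $K\in\mathcal S_\gamma$, $|K|\le\bar K$ and $J\ge J_0$,*
$$
|\nabla J|\ge cJ^{1+1/n}\qquad\text{and}\qquad V\le C_0(1+|K|)\,|\nabla J|.
$$

*Proof.* Constants in $\mathcal O(\cdot)$ may depend on $\bar K$ and $(A,B,Q,R)$. Note that $P,\Sigma=\mathcal O(J)$. Put $\mu=|\nabla J|+J$.

We use the Brunovský form (Brunovský, 1970; Gohberg et al., 1986, Ch. 6). It provides a gain $K_0$ such that $A_0=A-BK_0$ is a direct sum of shift chains $v_0\mapsto v_1\mapsto\dots\mapsto0$ and a block carrying the uncontrollable eigenvalues. The initial vectors $v_0$ span the range of $B$.

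Let $Xv_j=jv_j$ on every chain, and $X=0$ on the last block. Let $Z=0$ on the chains, and $Z=A_0$ on the last block. Then
$$
XB=ZB=0,\qquad XA_0-A_0X=A_0-Z,\qquad ZA_0=Z^2,\qquad\rho(A_0)=\rho(Z)<1.
$$

Fix $\rho(Z)<\rho_1<\rho_2<1$. Factor $\det(zI-F)=\psi(z)\varphi(z)$ into monic polynomials, where $\psi$ collects the roots of modulus greater than $\rho_1$. Cauchy's formula gives
$$
\psi(F)F^t=\frac1{2\pi\mathrm i}\oint_{|z|=\rho_2}\frac{z^t\operatorname{adj}(zI-F)}{\varphi(z)}\,dz=\mathcal O(\rho_2^t).
$$
Integrating $z^t(zI-F)^{-1}$ over $|z|=\rho_2^{-1/2}$ gives $F^t=\mathcal O(\rho_2^{-t/2})$. Also $ZF^t=\gamma^{t/2}Z^{t+1}=\mathcal O(\rho_2^t)$. Since $\Sigma=\sum_tF^t(F^t)^\top$, we obtain
$$
\psi(F)\Sigma=\mathcal O(1),\qquad Z\Sigma=\mathcal O(1).\tag{6}
$$

*Step 1: a formula for $G$.* With $\Delta=K-K_0$, the identities for $X$ and $Z$ give
$$
F=XF-FX+\sqrt\gamma Z-\sqrt\gamma B\Delta(I+X).
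$$
Take the inner product with $N$. By (2), $\langle N,XF-FX\rangle=\langle W\Sigma-P,X\rangle=\mathcal O(J)$. By (6), $\langle N,Z\rangle=\operatorname{Tr}(F^\top PZ\Sigma)=\mathcal O(J)$. Therefore
$$
G=\tfrac12\langle\nabla J,\Delta(I+X)\rangle+\mathcal O(J).\tag{7}
$$

*Step 2: $N$ and $P\Sigma$ are $\mathcal O(\mu)$.* Let $F_0=\sqrt\gamma A_0=F+\sqrt\gamma B\Delta$. By (2), $F_0^\top N-NF^\top=\mathcal O(\mu)$. Iterating this relation and using (6) yields
$$
\psi(F_0)^\top N=N\psi(F)^\top+\mathcal O(\mu)=\mathcal O(\mu).
$$
The matrix $\psi(F_0)$ is bounded, and its determinant has modulus at least $(\rho_1-\rho(Z))^{n^2}$. Its inverse is therefore bounded. Hence $N=\mathcal O(\mu)$ and $P\Sigma=NF^\top+P=\mathcal O(\mu)$.

*Step 3: a gap in the spectrum of $\Sigma$.* Let $s_1\ge\dots\ge s_n\ge1$ be the eigenvalues of $\Sigma$, and put $s_{n+1}=1$. Then $s_1\asymp J$, and some $k$ satisfies $\omega:=s_k/s_{k+1}\ge s_1^{1/n}$. For large $J_0$ we have $\omega\ge2(1+\|F\|^2)$.

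Use an orthonormal eigenbasis to write $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$, with $\Sigma_1$ of size $k$. Blocks with an index 2 are empty if $k=n$. The Lyapunov equation gives
$$
S:=F_{11}\Sigma_1F_{11}^\top=\Sigma_1-I-F_{12}\Sigma_2F_{12}^\top\succeq\tfrac12s_kI,\qquad F_{21}\Sigma_1F_{11}^\top=-F_{22}\Sigma_2F_{12}^\top.
$$
Thus $F_{21}=-F_{22}\Sigma_2F_{12}^\top S^{-1}F_{11}=\mathcal O(1/\omega)$.

By Step 2, the first $k$ columns of $P$ are $\mathcal O(\mu/s_k)$, and by symmetry so are its first $k$ rows. Consequently $P_{11}$ and $N_{12}$ are $\mathcal O(\mu/\omega)$. Taking the trace of the $(1,1)$ block in the last identity of (2), we get
$$
qs_1\le\operatorname{Tr}(W_{11}\Sigma_1)=\operatorname{Tr}P_{11}+\langle F_{12},N_{12}\rangle-\langle F_{21},N_{21}\rangle=\mathcal O(\mu/\omega).
$$
So $J^{1+1/n}=\mathcal O(|\nabla J|+J)$, which proves the first claim for large $J_0$.

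After enlarging $J_0$, the first claim and (7) give $V\le(1+|\Delta|\,\|I+X\|)|\nabla J|$. This proves the second claim. ∎

## 4. Main Results

By Lemma 1, a step of size $\eta$ is safe as long as $H$ is at most of order $1/\eta$. By Lemma 2, a larger $H$ forces a larger gradient. We therefore use the discount factor to hold $H$ at a prescribed level.

> **Algorithm 1: One-step discount policy gradient**
>
> **Input:** step size $\eta$, level $\Lambda$, and $K^0=0$. For $i=0,1,\dots$:
> 1. Let $\gamma^{i+1}$ solve $H_\gamma(K^i)=\Lambda$.
> 2. If $\gamma^{i+1}\ge1$, return $K^i$.
> 3. Set $K^{i+1}=K^i-\eta\hat g^i$, where $\hat g^i$ estimates $\nabla J_{\gamma^{i+1}}(K^i)$ with relative error at most $1/2$.

As $\gamma$ runs over $(0,\rho(A-BK)^{-2})$, the function $H_\gamma(K)$ increases strictly from $0$ to $\infty$. Line 1 thus has a unique solution, and $K^i\in\mathcal S_{\gamma^{i+1}}$. In particular, a returned policy is stabilizing. Line 1 only reweights one sequence of stage costs, so trying several values of $\gamma$ needs no further rollouts. The discount factor is allowed to decrease.

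For the analysis only, fix $\gamma^0\in(0,1]$ with $\gamma^0\rho(A)^2<1$, and put
$$
\bar\Phi=1+\log\frac1{\gamma^0},\qquad\Lambda_1=\max\Big\{J_{\gamma^0}(0)^2,\ \frac{16(J^*)^3}q,\ \frac{3\|R\|^2}{\gamma^0\|B\|^4}\Big\}.
$$

**Theorem 3.** *Suppose that $\Lambda\ge\Lambda_1$ and*
$$
\eta\Lambda\le\frac q{288\sqrt n\,\|B\|^2}.\tag{8}
$$
*(i) Algorithm 1 returns a stabilizing policy after $T$ gradient steps, where*
$$
T\le\frac{6\Lambda\bar\Phi}{\eta\,\gamma^0q\,\underline\sigma(R)J^*}.
$$
*(ii) There are $\Lambda_2$ and $C$, depending only on $(A,B,Q,R)$, such that for $\Lambda\ge\Lambda_2$,*
$$
T\le\frac C{\eta\,\Lambda^{(n+1)/(2n+1)}}.
$$
*In particular, if $\eta\Lambda$ is a fixed constant satisfying (8), then $T=\mathcal O(\eta^{-n/(2n+1)})$ as $\eta\to0$.*

*Proof.* Define
$$
\Psi(K,\gamma)=\frac{\gamma J_\gamma(K)^2}\Lambda-\log\gamma,\qquad\Phi(K)=\min_{\gamma>0}\Psi(K,\gamma).
$$
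Since $\gamma\partial_\gamma\Psi=H/\Lambda-1$, line 1 computes the minimizer. Also $\Phi(0)\le\Psi(0,\gamma^0)\le\bar\Phi$.

Suppose that $\Phi(K^i)\le\bar\Phi$ and $\gamma=\gamma^{i+1}<1$. Evaluate all quantities at $(K^i,\gamma)$. From $-\log\gamma\le\bar\Phi$ we get $\gamma\ge\gamma^0/3$, and hence $J^2\le3\Lambda/\gamma^0$. Thus $\|R\|J\le\|B\|^2\Lambda$ and $\ell\le2\|B\|^2\Lambda/q$.

By (8) and Lemma 1, the gradient step lowers $J$ by at least $\eta|\nabla J|^2/4$. It lowers $J^2$ by at least $J$ times this amount. Therefore
$$
\max\{\Phi(K^{i+1}),0\}\le\Psi(K^{i+1},\gamma)\le\Phi(K^i)-\delta_i,\qquad\delta_i:=\frac{\eta\gamma J|\nabla J|^2}{4\Lambda}=\frac{\eta|\nabla J|^2}{4V}.\tag{9}
$$
By induction, (9) holds at every gradient step, and $\sum_i\delta_i\le\bar\Phi$.

(i) By (3), $J\ge(q\Lambda/2)^{1/3}\ge2J^*$. The gradient dominance inequality of Fazel et al. (2018), applied to $(\sqrt\gamma A,\sqrt\gamma B)$, states that
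$$
J-\min J_\gamma\le\|\Sigma_*\|\,|\nabla J|^2/\underline\sigma(R),
$$
where $\Sigma_*$ belongs to the minimizer. Here $q\|\Sigma_*\|\le\min J_\gamma\le J^*$, so $|\nabla J|^2\ge q\,\underline\sigma(R)$. Hence $\delta_i\ge\eta\gamma^0J^*q\,\underline\sigma(R)/(6\Lambda)$, which proves (i).

(ii) Put $\bar K=\exp(6C_0\bar\Phi)$, and take $J_0$ from Lemma 2. By (3), $J\ge J_0$ at every gradient step once $\Lambda$ is large. As long as $|K^i|\le\bar K$, Lemma 2 gives
$$
\delta_i\ge\frac{\eta|\nabla J|}{4C_0(1+|K^i|)}\ge\frac{|K^{i+1}-K^i|}{6C_0(1+|K^i|)}.\tag{10}
$$
Thus $1+|K^{i+1}|\le\prod_{j\le i}(1+6C_0\delta_j)\le\bar K$, and Lemma 2 applies at every step.

Let $p=(n+1)/(2n+1)$, so that $(1+1/n)(1-p)=p$. Combining the two bounds in Lemma 2 yields, for some $c'>0$,
$$
|\nabla J|\ge c'V^p\big(J^{1+1/n}\big)^{1-p}=c'(JV)^p\ge c'\Lambda^p.
$$
By (10), $\delta_i\ge c'\eta\Lambda^p/(4C_0\bar K)$. Summing over $i$ completes the proof. ∎

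For comparison, suppose a method evaluates gradients only where the cost is below a ceiling independent of $\eta$. By (3) and Lemma 1, each step then moves $K$ by $\mathcal O(\eta)$. If $\rho(A)>1$, the set $\mathcal S_1$ has positive distance from $0$, so such a method needs $\Omega(1/\eta)$ steps.

Higher costs require longer rollouts, but these do not cancel the improvement.

**Corollary 4.** *Suppose the simulator can start from the coordinate vectors and reports stage costs. Fix $\eta\Lambda$ as in Theorem 3. Truncate all series at $\tau=\lceil\Lambda^{1/2}\log^2\Lambda\rceil$, and estimate the gradient by forward differences of radius $\Lambda^{-2}$. For all small $\eta$, Algorithm 1 returns a stabilizing policy using $\mathcal O(\eta^{-n/(2n+1)})$ rollouts and $\mathcal O(\eta^{-1+1/(4n+2)}\log^2(1/\eta))$ simulated time steps.*

*Proof.* The $n$ rollouts from the coordinate vectors give $c_t(K)$ for $t<\tau$. An iteration therefore uses $n(mn+1)$ rollouts.

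From $F^\top PF\preceq(1-q/J)P$ we get $\sum_{t\ge k}\gamma^tc_t\le J(1-q/J)^k$ for all $k$. Wherever $J=\mathcal O(\Lambda^{1/2})$, the relative truncation errors in $J$ and $H$ are thus smaller than any power of $1/\Lambda$.

Suppose $\Phi(K^i)\le\bar\Phi$. The truncation estimate applies at the solution of $H=\Lambda+1$. By monotonicity, the computed discount factor satisfies $\Lambda\le H\le\Lambda+1$. Since $H/\gamma$ is nondecreasing, its logarithm is within $1/\Lambda$ of the exact one. Hence $\Psi(K^i,\gamma^{i+1})\le\Phi(K^i)+\Lambda^{-2}$.

By (4), the gradient error is $\mathcal O(1/\Lambda)$, while $|\nabla J|^2\ge q\,\underline\sigma(R)$. So the requirement in line 3 holds. By (3), $\delta_i$ is at least of order $\Lambda^{-5/3}$, which dominates $\Lambda^{-2}$. The proof of Theorem 3 now applies with a decrease of $\delta_i/2$ per step. ∎

## 5. Worst-case examples

We first show that rule (1) cannot be repaired by tuning its step size. Let $Q=I_4$, $R=I_2$, $e_2=(0,1)^\top$, and
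$$
A=\operatorname{diag}(A_\epsilon,A_\epsilon),\qquad B=\operatorname{diag}\big(\sqrt{1+\vartheta}\,e_2,\ e_2\big),\qquad A_\epsilon=\begin{bmatrix}2&\epsilon\\4&\epsilon-2\end{bmatrix}.\tag{11}
$$
This system is controllable, and $A_\epsilon$ has eigenvalues $2+\epsilon$ and $-2$.

**Theorem 5.** *For every $\xi\in(0,1]$ there are $\vartheta,\epsilon>0$ such that the following hold for system (11).*

*(i) From $\gamma^0=(2+\epsilon+2\epsilon^2)^{-2}$, method (1) fails for every $\eta>0$.*

*(ii) From every $\gamma^0\in(0,\rho(A)^{-2})$, it fails for all sufficiently small $\eta>0$.*

The proof is in Appendix A. In each block, the weakly controllable pole near $2$ dominates the gradient, and moving it inward pushes the other pole outward. That pole resists only within a boundary layer much thinner than one step. A lucky step size can land the first block inside this layer. The second block, however, lags by a fraction of a step that stays bounded away from zero for all $\eta$, so it jumps across.

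Theorem 5 does not contradict the convergence theorem of Zhao et al. (2021). It shows that one gradient step cannot deliver the cost ceiling which that theorem assumes.

Next we show that the rate of Algorithm 1 is exact.

**Theorem 6.** *For every $n\ge1$ there are a controllable single-input system with $n$ states, $Q=I$ and $R=1$, and a constant $c>0$, with the following property. For all large $\Lambda$ and all $\eta$ satisfying (8), Algorithm 1 with exact gradients takes at least $c/(\eta\Lambda^{(n+1)/(2n+1)})$ steps.*

The proof is in Appendix B. It traps the iterates near policies with an $n$-fold closed-loop pole. It also shows that the exponent $1+1/n$ in Lemma 2 cannot be increased.

## 6. Conclusion and future work

Whether one gradient step per discount factor is enough depends on the discount rule. The explicit Lyapunov rule can fail for every step size. Holding $\gamma\partial_\gamma(\gamma J^2)$ at a level of order $1/\eta$ succeeds for all small step sizes, in $\Theta(\eta^{-n/(2n+1)})$ steps in the worst case.

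Three questions remain. First, our rate describes the dependence on $\eta$ for a fixed system. The constants in Theorem 3(i) are explicit, but we have not bounded those in Theorem 3(ii) polynomially. Second, Theorem 6 concerns Algorithm 1 and does not exclude a faster discount rule. Third, Corollary 4 uses chosen initial states, and the sample complexity under random initial states or process noise is open.

## Appendix A. Failure for every step size

Put $\kappa=1-\xi/4$ and $M=3/(1-\kappa^2)$. We choose $\vartheta$ small depending on $\xi$, then a constant $c_1>0$ specified in Lemma 7, and finally $\epsilon$ small. Constants in $\mathcal O(\cdot)$ and $\asymp$ depend only on $\xi$. Terms $o(1)$ vanish as $\epsilon\to0$, uniformly in $\eta$ and in the iteration index.

The policies stay block diagonal, and $\underline\sigma(W)=1$. Write closed-loop block $l\in\{1,2\}$ as $A_\epsilon-e_2k^{(l)}$. The row vector $k^{(l)}$ takes gradient steps of size $\theta_l\eta$, where $\theta_1=1+\vartheta$ and $\theta_2=1$.

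Parametrize the discount factor by $r=\gamma^{-1/2}=2+\epsilon\zeta$. A block with gain $k=(k_1,k_2)$ has characteristic polynomial $p(z)=(z-2-\epsilon)(z+2)+\epsilon k_1+(z-2)k_2$. Finite cost requires both of the following margins to be positive:
$$
\begin{aligned}
u&=p(r)/\epsilon=(\zeta-1)(4+\epsilon\zeta)+k_1+\zeta k_2,\\
d&=p(-r)=\epsilon\zeta(4+\epsilon+\epsilon\zeta)+\epsilon k_1-(4+\epsilon\zeta)k_2.
\end{aligned}\tag{12}
$$

Near $(k,\zeta,\epsilon)=(0,1,0)$, the block has simple eigenvalues $z_\pm\approx\pm2$ with smooth spectral projectors $\Pi_\pm$. At that point $|\Pi_\pm|^2=2$. The cost of the block is
$$
J^{(l)}=\sum_{a,b\in\{+,-\}}\frac{\operatorname{Tr}(\Pi_a^\top W^{(l)}\Pi_b)}{1-z_az_b/r^2},\qquad W^{(l)}=I+k^\top k/\theta_l.
$$
Substituting $r-z_+=\epsilon u/(r-z_-)$ and $r+z_-=d/(r+z_+)$ gives
$$
\epsilon J^{(l)}=\alpha_l/u+\epsilon\beta_l/d,\tag{13}
$$
where $\alpha_l,\beta_l$ are smooth and equal $8$ at $(0,1,0)$.

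Call $(K^j,\gamma^{j+1})$ *state $j$*. A state is *local* if its cost is finite and $|k^{(1)}|,|k^{(2)}|,|\zeta-1|\le\sqrt\epsilon$. By (13), the gradient step from a local state moves $k^{(l)}$ by
$$
\frac{h^{(l)}}2\Big[(1+o(1))(1,\zeta)+\mathcal O\big(u^{(l)}+\epsilon(u^{(l)}/d^{(l)})^2\big)\Big],\qquad h^{(l)}=\frac{16\theta_l\eta}{\epsilon\,(u^{(l)})^2},\tag{14}
$$
where the $o(1)$ term is a scalar. Both margins are affine in $k$. So if $d^{(l)}\ge c_1u^{(l)}/2$, then for a step of any length,
$$
u^{(l)}\text{ rises by }(1+o(1))h^{(l)},\qquad d^{(l)}\text{ falls by }(2+o(1))h^{(l)}.\tag{15}
$$

From now on let $u=u^{(2)}$, $h=h^{(2)}$, $t=h/u$ and $d=\min_ld^{(l)}$. With $b=k^{(1)}-k^{(2)}$, define the lag, the relative lag and the transverse offset by
$$
L=u^{(1)}-u^{(2)}=b_1+\zeta b_2,\qquad\lambda=L/h,\qquad Y=\zeta b_1-b_2.
$$
Then $|b|=\mathcal O(|L|+|Y|)$. At local states, (12) gives
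$$
d^{(2)}-d^{(1)}=(2+o(1))L+\mathcal O(|Y|).\tag{16}
$$
A local state is *regular* if
$$
t\le2/5,\qquad0\le\lambda\le M\vartheta,\qquad|Y|\le h,\qquad d\ge c_1u.
$$

**Lemma 7.** *If (1) reaches a regular state with $|k^{(1)}|,|k^{(2)}|\le\epsilon^2$, $u\le10\epsilon$ and $Y=o(h)$, then it fails.*

*Proof.* Number this state $0$. By (12), $d_0^{(l)}=(4+o(1))\epsilon$. Local states have $\gamma\approx1/4$, so the method does not return at them.

*Step 1: one iteration.* Let state $j$ be regular and let state $j+1$ have finite cost. We have $h_j^{(1)}=(1+\vartheta)h_j/(1+\lambda_jt_j)^2$. By (15), both margins $u^{(l)}$ equal $(1+\mathcal O(\vartheta))(1+t_j)u_j$ after the gradient step.

The discount update lowers $\zeta$ by $(1+o(1))\xi/(\epsilon J)=\mathcal O(u_j)$. It lowers each $u^{(l)}$ by $4+o(1)$ times this amount, and each $d^{(l)}$ by $(4+o(1))\epsilon$ times this amount. It changes $L$ and $Y$ by $\mathcal O(u_jh_j)$. Hence (13) gives
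$$
u_{j+1}=\kappa_j(1+t_j)u_j,\qquad\kappa-\mathcal O(\vartheta)\le\kappa_j\le1+o(1).
$$
If $d_{j+1}\ge c_1u_{j+1}$, the second term in (13) is negligible, and $\kappa_j=\kappa+\mathcal O(\vartheta)$.

In either case,
$$
t_{j+1}=\frac{t_j}{\kappa_j^3(1+t_j)^3},\qquad\lambda_{j+1}=\kappa_j^2(1+t_j)^2\big[(1-2t_j)\lambda_j+\vartheta+\mathcal O(\vartheta^2)\big].
$$
Use $\kappa\ge3/4$, $t/(1+t)^3\le4/27$ and $0\le(1-2t_j)(1+t_j)^2\le1$. We obtain
$$
t_j/3\le t_{j+1}\le2/5,\qquad\vartheta/2\le\lambda_{j+1}\le\kappa_j^2(M+2)\vartheta\le2M\vartheta.\tag{17}
$$
If $d_{j+1}\ge c_1u_{j+1}$, then $\lambda_{j+1}\le M\vartheta$, because $\kappa^2M+3=M$.

The leading term of (14) does not change $Y$. Therefore
$$
|Y_{j+1}-Y_j|=\mathcal O\big(h_ju_j+\epsilon h_ju_j^2/d_j^2\big).\tag{18}
$$

*Step 2: errors do not accumulate.* Let states $0,\dots,i-1$ be regular and let state $i$ have finite cost. Since $d^{(2)}$ remains positive, (15) gives $\sum_{j<i}h_j\le3\epsilon$. So the gains remain $\mathcal O(\epsilon)$. Since $\zeta$ decreases and $u>0$, (12) gives $\zeta-1=\mathcal O(\epsilon)$. Thus state $i$ is local. Each of the first $i-1$ discount updates lowers $\zeta$ by an amount $\asymp u_j$, so $\sum_{j\le i}u_j=\mathcal O(\epsilon)$.

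Put $c_0=\xi/10$. If $j\le i-2$ and $t_j\le c_0$, then $u_{j+1}\le(1-c_0)u_j$, and in particular $t_{j+1}>t_j$. Let $j_0$ be the first index below $i$ with $t_{j_0}>c_0$, or $j_0=i-1$ if there is none. There are two ranges.

- For $j_0<j<i$, (17) gives $c_0/3\le t_j\le2/5$. Since $h_ju_j^2$ is constant, $u_j\asymp h_j\asymp h_i$. By (15), $d_j\ge h_j+\dots+h_{i-1}$, so $u_j/d_j=\mathcal O(1/(i-j))$.
- For $j\le j_0$, the sequence $h_j$ grows geometrically and $h_{j_0}\asymp h_i$. Thus $\sum_{j\le j_0}h_j=\mathcal O(h_i)$. Also $u_j/d_j\le1/c_1$.

Summing (18) over both ranges yields
$$
Y_i=Y_0+\mathcal O(\epsilon h_i/c_1^2)=o(h_i).
$$
Therefore state $i$ is regular unless $d_i<c_1u_i$.

*Step 3: the exit.* The states cannot stay regular forever, since $h_0=\mathcal O(h_j)$ and $\sum_jh_j\le3\epsilon$. Unless the method has already failed, it reaches a first nonregular state $i\ge1$, and $0<d_i<c_1u_i$.

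We claim that $t_i\ge c_2$ for some $c_2\in(0,1)$ depending only on $\xi$, provided $c_1\le1/15$. If $t_j>c_0$ for some $j<i$, then $t_i\ge c_0/9$. Otherwise $u_i\le15\epsilon$ and $d_i\le\epsilon$. The discount updates have lowered each $d^{(l)}$ by only $\mathcal O(\epsilon^2)$, so (15) forces $\sum_{j<i}h_j\ge\epsilon$. In this case the sum is $\mathcal O(h_i)$, so $u_i=\mathcal O(h_i)$. The claim follows.

Now fix $c_1=\vartheta c_2/2$, so that $d_i<c_1u_i\le\vartheta h_i/2$. By (16), $d_i^{(2)}=d_i^{(1)}+(2\lambda_i+o(1))h_i$. With (17), this gives
$$
c_1u_i\le d_i^{(2)}\le(4M+1)\vartheta h_i<h_i.
$$
So (15) applies to block 2. The next gradient step lowers $d^{(2)}$ by $(2+o(1))h_i$ and makes it negative. ∎

*Proof of Theorem 5.* (i) The initial discount factor has $\zeta=1+2\epsilon$. State $0$ therefore has
$$
u_0=(8\kappa+o(1))\epsilon,\qquad d_0=(4+o(1))\epsilon,\qquad L_0=Y_0=0.
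$$
If $t_0\le2/5$, Lemma 7 applies. Otherwise $2h_0\ge(4.8-o(1))\epsilon$, and by (15) the first gradient step makes $d^{(2)}$ negative.

(ii) First run (1) with $\eta=0$. The discount factors increase and are bounded, so $\sum_j1/J_{\gamma^j}(0)<\infty$. Hence $\zeta_j\downarrow1$ and $u_j\to0$. By (13), $u_{j+1}/u_j$ converges to $\kappa+o(1)$.

At $k=0$ the two blocks have the same gradient, which we denote by $g_j$ at state $j$. For fixed $i$, the run with step size $\eta$ therefore satisfies
$$
\lim_{\eta\to0}\frac{k_i^{(1)}-k_i^{(2)}}{h_i}=-\frac{\vartheta\epsilon u_i^2}{16}\sum_{j<i}g_j,
$$
where the right side refers to the run with $\eta=0$. By (13), as $i\to\infty$ this converges to
$$
\frac\vartheta2\cdot\frac{\kappa^2}{1-\kappa^2}\,\big((1,1)+o(1)\big).
$$
Fix a large $i$. For all sufficiently small $\eta$, state $i$ then has $\lambda=\vartheta\kappa^2/(1-\kappa^2)+o(1)$ and $Y=o(h)$. Its gains and its ratio $t$ tend to zero with $\eta$. So Lemma 7 applies. ∎

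## Appendix B. Sharpness of the exponent

Let $\mathcal C(a)$ be the companion matrix with first row $a=(a_1,\dots,a_n)$ and ones on the subdiagonal. Choose $a^0$ so that $\mathcal C(a^0)$ has characteristic polynomial $(z-2)^n$. With $\Theta=\operatorname{diag}(\epsilon,1,\dots,1)$, put
$$
A=\Theta\,\mathcal C(a^0)\Theta^{-1},\qquad B=\Theta e_1.
$$
Then $A-BK=\Theta\,\mathcal C(a)\Theta^{-1}$ with $a=a^0-K\Theta$. Writing $g=\partial J/\partial a$, we have $\nabla J=-(\epsilon g_1,g_2,\dots,g_n)$. A gradient step changes the closed-loop trace $a_1$ by $-\eta\epsilon^2g_1$.

We fix $\epsilon\in(0,1)$ below, depending only on $n$. Asymptotic notation then refers to $\Lambda\to\infty$, uniformly in $\eta$ and the iteration index.

We use the following facts on partial autocorrelations (Barndorff-Nielsen and Schou, 1973; Brockwell and Davis, 1991, §5.2).

- The Durbin–Levinson recursion defines a polynomial bijection $\pi\mapsto\phi(\pi)$ from $(-1,1)^n$ onto the set of $\phi$ with $\rho(\mathcal C(\phi))<1$.
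- After reversing the sign of every even coordinate of $\pi$, we have $\phi_1=\sum_{j=1}^n\pi_{j-1}\pi_j$, where $\pi_0=1$.
- For $|l|<n$, we have $\int z^l\,|1-\sum_j\phi_jz^j|^{-2}=p_l(\pi)/\prod_j(1-\pi_j^2)$, where $p_l$ is a polynomial and $p_0=1$.

*Proof of Theorem 6.* Introduce coordinates on $\mathcal S_\gamma$ by $\gamma^{j/2}a_j=\phi_j(\pi)$. We have
$$
J=\int\frac{|W^{1/2}\operatorname{adj}(I-zF)|^2}{|\det(I-zF)|^2}.
$$
The numerator is a trigonometric polynomial of degree less than $n$. It never vanishes, because $F$ is nonderogatory. By compactness,
$$
J=\frac{\mathcal N(\pi,\gamma)}{\prod_j(1-\pi_j^2)},\qquad\mathcal N\text{ smooth and positive on }[-1,1]^n\times[\tfrac15,1].\tag{19}
$$
The identity $1-\pi_j=(1-\pi_{j-1}\pi_j)-\pi_j(1-\pi_{j-1})$ gives
$$
\max_j(1-\pi_j)\le n-\phi_1\le2\sum_j(1-\pi_j).\tag{20}
$$

At an iteration with $a_1>0$, define
$$
\chi_i=\Phi(K^i)-2\log(a_1/n)=J/V+2\log(n/\phi_1)\ge0.
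$$
For every fixed $\gamma<1/4$ we have $\Phi(0)\le-\log\gamma+o(1)$. Hence $\chi_0=o(1)$. By (9), $\Phi(K^i)\le\log5$ and $\gamma^{i+1}\ge1/5$ throughout.

The iterates are bounded, so (3) and Lemma 2 give $J=o(|g|)$ at every gradient step. Differentiating (19) in $\gamma$ at fixed $\pi$ gives $G-\frac12\sum_jja_jg_j=\mathcal O(J)$. Thus
$$
V=\sum_jja_jg_j+o(|g|)\le C_n|g|,\tag{21}
$$
where $C_n$ depends only on $n$.

Put $s=\Lambda^{-1/(2n+1)}$, and fix a small $\theta>0$ depending only on $n$. Consider a gradient step at which $\chi_i$ is small enough for (20) to give $\pi_j\ge1/2$ for all $j$. Then $a_1\ge1/2$. There are two cases.

*Case A: $|(g_2,\dots,g_n)|\ge\theta|g|$.* By (9) and (21), $\delta_i\ge\eta\theta^2|g|/(4C_n)$. Choose $\epsilon^2\le\theta^2/(64C_n)$. Then $a_1$ changes by at most $\delta_i/16\le1/8$, so $2\log a_1$ changes by at most $\delta_i/2$. Therefore
$$
\chi_{i+1}\le\chi_i-\tfrac12\big(\Phi(K^i)-\Phi(K^{i+1})\big).\tag{22}
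$$

*Case B: $|(g_2,\dots,g_n)|<\theta|g|$.* For small $\theta$, (21) and $V>0$ give $g_1>0$ and $V\asymp|g|$. With $\pi_{n+1}=0$, we have $\partial\phi_1/\partial\pi_j=\pi_{j-1}+\pi_{j+1}\in[\frac12,2]$. The chain rule then gives $\partial J/\partial\pi_j\asymp|g|$ for every $j$. On the other hand, (19) gives
$$
\frac{\partial J}{\partial\pi_j}=\frac{2\pi_jJ}{1-\pi_j^2}+\mathcal O(J).
$$
Hence $1-\pi_j\asymp J/V$ for every $j$, and $J\asymp(V/J)^n$. In particular, $|\nabla J|\asymp J^{1+1/n}$.

Since $JV\asymp\Lambda$, we get $J/V\asymp s$, and (20) gives $\chi_i=\mathcal O(s)$. By (8), $a_1$ changes by $\mathcal O(V/\Lambda)=\mathcal O(s^n)$. Since $\Phi$ decreases, also $\chi_{i+1}=\mathcal O(s)$.

*Conclusion.* By induction, $\chi_i=o(1)$ throughout, so every step falls under one of the two cases. As long as only Case A has occurred, (22) shows that $\Phi$ has fallen by at most $2\chi_0$. Hence $a_1\ge2n-o(1)$. A stabilizing policy has $a_1<n$, so there is a first step $i_1$ in Case B.

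From $i_1$ onward, $\chi_i=\mathcal O(s)$. By (19) and (20), $1/J=\mathcal O(s^n)$, and so $V=\mathcal O(\Lambda s^n)$. By (9),
$$
\sum_{i\ge i_1}|K^{i+1}-K^i|^2=\sum_{i\ge i_1}4\eta V\delta_i=\mathcal O(\eta\Lambda s^n).
$$
These steps must lower $a_1$ by at least $n-o(1)$, so their total length is at least $1/2$. Cauchy–Schwarz gives $1/4\le T\cdot\mathcal O(\eta\Lambda s^n)$. Since $\Lambda s^n=\Lambda^{(n+1)/(2n+1)}$, the theorem follows. ∎
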